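# The Exact Limit of Private Inner Product Sketches: Optimality of DP-OPORP

Claude

*Autonomous unpublished manuscript*

## Abstract

Two users each publish a differentially private sketch of a vector, and an analyst estimates the inner product. Li and Li (2023a) proposed **DP-OPORP**, a fixed-length count-sketch with added noise, and computed the variance of its estimator. We show that, with the right noise and number of bins, this variance is exactly optimal. The competing sketches may be nonlinear, arbitrarily long, and based on any public randomness.

We consider three guarantees for a change in one coordinate: pure DP on an integer grid, pure metric DP, and metric Gaussian DP. Let $\sigma^2$ be the variance of the corresponding geometric, Laplace or Gaussian noise. For $R^2\le p\sigma^2$ we construct a distribution on $p$-dimensional vectors, with mean squared norm $R^2$, under which every unbiased scheme has average variance at least
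$$4\sigma^2R^2-R^4/p .$$
DP-OPORP attains this value with equality whenever $k=R^2/\sigma^2$ is an integer dividing $p$. The hard distribution is obtained by splitting the noise itself into independent pieces.

The constant $4$ persists asymptotically for biased estimators. In particular, consider real vectors of known norm $R$, where a change of size $t$ may cost privacy $\epsilon|t|/\beta$. The minimax mean squared error of the cosine is then $(8+o(1))\beta^2/(\epsilon R)^2$, as $\epsilon R/\beta\to\infty$ with $p\gg(\epsilon R/\beta)^2$.

The lower bounds use signed data whose coordinates may exceed the noise level. They do not cover schemes that satisfy only a single $(\epsilon,\delta)$ guarantee with $\delta>0$.

## 1 Introduction

A private sketch is published once and can then be compared with the sketch of any other user. Each sketch is computed without knowledge of the other vector, and the public randomness is known to the adversary. This paper asks for the smallest error with which two such sketches can determine an inner product.

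### 1.1 Count-Sketch, OPORP and DP-OPORP

Kenthapadi et al. (2013) added Gaussian noise to a public random projection. Stausholm (2021) obtained pure DP from sparse projections with Laplace noise. Pagh and Thorup (2022) analyzed the private count-sketch, and Pagh and Sejer (2026) extended that analysis to inner products.

Li and Li (2023a) use OPORP (Li and Li, 2023b), a count-sketch (Charikar et al., 2004) whose $k$ bins have equal length. With noise of variance $\sigma^2$ in each bin, their Theorem 3.10 gives an unbiased estimator of $\langle u,v\rangle$ with variance
$$
V_k(u,v)=\sigma^2(\|u\|^2+\|v\|^2)+k\sigma^4+\frac{p-k}{k(p-1)}\Big(\|u\|^2\|v\|^2+\langle u,v\rangle^2-2\sum_iu_i^2v_i^2\Big). \tag{1}
$$
For nearly orthogonal vectors of norm $R$ in high dimension, the best $k$ gives about $4\sigma^2R^2$.

Several things might improve on this. Noise could be correlated across bins, or the decoder could be nonlinear. Li and Li also report that keeping only randomized signs can outperform their full-precision sketch.

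### 1.2 Lower Bounds and Exact Optimality

McGregor et al. (2010) proved that two-party private protocols for binary inner products have error $\tilde\Omega(\sqrt p)$ at constant $\epsilon$. Haitner et al. (2022) removed the logarithmic loss. Recent work gives minimax rates for regression on vertically partitioned data (Auddy et al., 2026) and for covariance estimation (arXiv:2612.20070). These results concern orders of magnitude, so they cannot decide whether (1) is optimal.

Exact optimality is known for some problems with a single release:

- the geometric mechanism for one count (Ghosh et al., 2009);
- the Laplace mechanism for identity queries under metric privacy (Koufogiannis et al., 2015);
- PrivUnit for unbiased local mean estimation (Asi et al., 2022).

Universal optimality already fails for slightly richer queries (Brenner and Nissim, 2010). We know of no earlier exact result for comparing two private sketches.

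### 1.3 Approach and Results

Bounding Fisher information is not enough under pure DP. Laplace noise has Fisher information $2/\sigma^2$, so such a bound loses a factor of two. We instead use the fact that all three noise laws are infinitely divisible. We draw the data so that the sum of the coordinates in one bin has exactly the law of the noise. For these data, an inequality of Cramér–Rao type holds with $1/\sigma^2$ in place of the Fisher information.

Our contributions are as follows.

- In Section 3, we prove this inequality for every private sketch. It gives a sharp constraint on the covariance of the posterior mean.
- In Section 4, we show that DP-OPORP exactly minimizes the average variance among unbiased schemes under these data. For every $k$ dividing $p$, formula (1) therefore cannot be uniformly improved. Without public randomness, adding noise to the raw data is exactly optimal in the same sense.
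- In Section 5, we allow biased estimators. The asymptotic minimax constant is $4$ for nearly orthogonal vectors in all three models. In the two real-valued models it is also $4$ over all pairs of known norm, where a modified algorithm, **DP-OPORP-CV**, attains it.

Several ingredients are classical. Comparing experiments through quantiles is due to Lehmann (1988), and its privacy form appears in Awan and Slavković (2018) and Dong et al. (2022). The identities in Lemma 3.1 are standard size-bias identities (Arratia et al., 2019). Akyol et al. (2012) showed that matching a source to an additive noise makes linear estimation optimal. Estimating a correlation parameter is a familiar route to inner product lower bounds (Hadar et al., 2019; Balasubramanian et al., 2026). The new step is to show that noise-matched data are hard for every private mechanism, additive or not.

## 2 Preliminaries

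Throughout, $p\ge2$, $\|\cdot\|$ is the Euclidean norm, and $e_i$ is the $i$-th basis vector.

### 2.1 Sketching Schemes and Privacy Models

**Definition 2.1 (Scheme).** A scheme on $\mathcal U^p$ consists of a public seed $W$, two randomized maps $M_W,M'_W$ with independent private coins, and a decoder. Its estimate of $\langle u,v\rangle$ is $\hat g=\hat g(W,M_W(u),M'_W(v))$. Both maps must be private for every value of $W$. The scheme is *unbiased* if $\mathbb E\hat g=\langle u,v\rangle$ for all $u,v\in\mathcal U^p$.

The output spaces are arbitrary. We use three privacy models, each with an associated noise $N$ of variance $\sigma^2$.

| Model | $\mathcal U$ | Requirement on $M(u)$ and $M(u+te_i)$ | Noise $N$ | $\sigma^2$ |
|---|---|---|---|---|
| Z | $\beta\mathbb Z$ | $\epsilon$-DP for $t=\pm\beta$ | $\Pr(N=\beta j)\propto e^{-\epsilon\lvert j\rvert}$ | $\beta^2/(2\sinh^2(\epsilon/2))$ |
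| L | $\mathbb R$ | $(\epsilon\lvert t\rvert/\beta)$-DP for all $t$ | Laplace, scale $b=\beta/\epsilon$ | $2b^2$ |
| G | $\mathbb R$ | $(\lvert t\rvert/\sigma)$-Gaussian DP for all $t$ | $\mathcal N(0,\sigma^2)$ | $\sigma^2$ |

Here $\mu$-Gaussian DP means that an event of probability $q$ under one input has probability at most $\Phi(\Phi^{-1}(q)+\mu)$ under the other (Dong et al., 2022).

Model Z is the $\beta$-adjacency of Li and Li (2023a), restricted to a grid. Models L and G state the guarantee that Laplace or Gaussian noise gives at every step size.

Let $\tilde N=N$ in models L and G. In model Z, let $\tilde N=N+\beta U$, with $U$ independent and uniform on $(-\frac12,\frac12)$. Write $F$ for the distribution function of $\tilde N$.

**Lemma 2.1 (Quantile form of privacy).** Let $M$ be private, let $E$ be an event, and set $q(t)=\Pr(M(u+te_i)\in E)$. For all $t\in\mathcal U$,
$$
F\big(F^{-1}(q(0))-|t|\big)\le q(t)\le F\big(F^{-1}(q(0))+|t|\big). \tag{2}
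$$

The proof is in Appendix A.1. Our lower bounds use privacy only through (2).

### 2.2 DP-OPORP with General Noise

> **Algorithm 1: DP-OPORP**
>
> **Input:** $u\in\mathcal U^p$, a number of bins $k$, and a noise law $N$.
>
> 1. Pad $u$ with zeros if $k$ does not divide $p$.
> 2. Use the public seed to draw a uniform partition of the coordinates into $k$ equal bins, and independent uniform signs $w_i$.
> 3. Set $(Su)_j=\sum_{i\in\text{bin }j}w_iu_i$.
> 4. Release $\tilde x=Su+(N_1,\dots,N_k)$, where the $N_j$ are independent copies of $N$.
>
> **Estimator:** $\langle\tilde x,\tilde y\rangle$, where $\tilde y$ is the sketch of $v$.

Changing $u_i$ by $t$ changes a single bin by $\pm t$, so Algorithm 1 is private in each model. Its variance is (1) for all three noises, with $p$ the padded dimension (Appendix A.2). The case $k=p$ amounts to adding noise to the raw data.

## 3 What a Private Sketch Reveals About Noise-Matched Data

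### 3.1 The Hard Distribution

For $\alpha>0$, let $\mu_\alpha$ be the law whose characteristic function is the $\alpha$-th power of that of $N$. It is symmetric, has exponential tails, and has variance
$$s^2=\alpha\sigma^2 .$$
The following list describes $\mu_\alpha$ and defines a linear functional $\mathcal A$ in each model.

- **Model Z.** Let $\lambda=e^{-\epsilon}$. Then $\mu_\alpha$ is the law of $\beta(B_1-B_2)$, where $B_1,B_2$ are independent with generating function $\mathbb Ez^{B}=\big(\frac{1-\lambda}{1-\lambda z}\big)^\alpha$. Set $\mathcal Ah=\beta\sum_{j\ge1}\lambda^j[h(\beta j)-h(-\beta j)]$.
- **Model L.** Here $\mu_\alpha$ is the law of $b(G_1-G_2)$, where $G_1,G_2$ are independent Gamma$(\alpha,1)$. Set $\mathcal Ah=b\int_0^\infty e^{-t}[h(bt)-h(-bt)]\,dt$.
- **Model G.** Here $\mu_\alpha=\mathcal N(0,\alpha\sigma^2)$. Set $\mathcal Ah=\sigma^2h'(0)$.

The functional $\mathcal A$ does not depend on $\alpha$.

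**Lemma 3.1.** Let $L\sim\mu_\alpha$. Let $h$ be bounded and measurable, and also Lipschitz in model G. Then
$$\mathbb E[Lh(L)]=\alpha\,\mathbb E\big[\mathcal A\,h(L+\cdot)\big].$$

*Proof.* In model Z, differentiating the generating function gives $\mathbb E[Bz^B]=\alpha\sum_{j\ge1}\lambda^j\,\mathbb Ez^{B+j}$. Hence $\mathbb E[Bf(B)]=\alpha\sum_{j\ge1}\lambda^j\,\mathbb Ef(B+j)$ for bounded $f$.

In model L, multiplying the Gamma$(\alpha,1)$ density by $x/\alpha$ gives the Gamma$(\alpha+1,1)$ density. Hence $\mathbb E[Gf(G)]=\alpha\int_0^\infty e^{-t}\,\mathbb Ef(G+t)\,dt$.

In both cases, apply the identity to each of the two independent terms and subtract. Model G is Stein's lemma. ∎

### 3.2 A Correlation Inequality for All Private Sketches

**Lemma 3.2.** Let $X\sim\mu_\alpha^{\otimes p}$, let $M=M(X)$ be the output of a private map, and let $g=g(M)$ be square integrable. For every $i$,
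$$
\big(\mathbb E[X_i\,g]\big)^2\le\alpha^2\sigma^2\;\mathbb E\big[\operatorname{Var}(g\mid X)\big]. \tag{3}
$$

*Proof.* Both sides are continuous in $g$ in $L^2$, so we may assume that $g$ is bounded. Fix an input $x$ and let
$$h_x(t)=\mathbb E\,g(M(x+te_i)).$$
We compare $h_x$ with the corresponding function for additive noise. Define the nondecreasing function
$$
Q(y)=\inf\{a:\ \Pr(g(M(x))\le a)\ge F(y)\},
$$
and let $h^*(t)=\mathbb E\,Q(\tilde N+t)$. The variable $Q(\tilde N)$ has the same law as $g(M(x))$.

For a level $a$, put $q_a(t)=\Pr(g(M(x+te_i))>a)$. We have $Q(y)>a$ exactly when $F(y)>1-q_a(0)$. Since $\tilde N$ is symmetric,
$$
\Pr\big(Q(\tilde N+t)>a\big)=F\big(F^{-1}(q_a(0))+t\big).
$$
By (2), this is at least $q_a(t)$ for $t\ge0$, and at most $q_a(t)$ for $t\le0$. Integrating over $a$ gives
$$
h_x(t)\le h^*(t)\quad(t\ge0),\qquad h_x(t)\ge h^*(t)\quad(t\le0).
$$
The form of $\mathcal A$ now implies $\mathcal Ah_x\le\mathcal Ah^*$. In model G this holds whenever $h_x'(0)$ exists. That is the case for almost every $x$, because (2) makes $h_x$ Lipschitz.

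Next, $\mathcal Ah^*=\mathbb E[N\,Q(\tilde N)]$. In model L this is Lemma 3.1 with $\alpha=1$, applied to $Q$. In model Z, apply the same lemma to $y\mapsto\mathbb E\,Q(y+\beta U)$. In model G, differentiate the Gaussian density. Since $\mathbb EN=0$, Cauchy–Schwarz gives
$$
\mathcal Ah_x\le\sigma\sqrt{\operatorname{Var}\big(g(M(x))\big)} .
$$

Finally, apply Lemma 3.1 in coordinate $i$, conditionally on the other coordinates. With Jensen's inequality, this gives
$$
\mathbb E[X_ig]=\alpha\,\mathbb E[\mathcal Ah_X]\le\alpha\sigma\sqrt{\mathbb E\operatorname{Var}(g\mid X)} .
$$
The same bound for $-g$ completes the proof. ∎

Equality holds in (3) for $M(x)=x_i+N$ and $g(m)=m$.

### 3.3 The Spectrum of the Posterior Mean

Define the normalized posterior mean and its covariance by
$$z=\mathbb E[X\mid M]/s,\qquad C=\mathbb E[zz^T].$$
Then $0\preceq C\preceq I$ and $\mathbb E[Xz^T]=sC$. Also define
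$$
\Psi(\alpha)=\begin{cases}\alpha/4,&\alpha\le1,\\[2pt] \alpha^2/(1+\alpha)^2,&\alpha\ge1.\end{cases}
$$

**Proposition 3.3.** For every private map, $I-C$ is invertible, and
$$
\operatorname{tr}\big(C(I-C)^{-1}\big)\le p\alpha,\qquad \|C\|_F^2\le p\,\Psi(\alpha).
$$

*Proof.* Take $g=\langle w,z\rangle$ for a fixed $w\in\mathbb R^p$. Then $\mathbb E[X_ig]=s(Cw)_i$. The variables $X_j/s$ are orthonormal, so Bessel's inequality gives
$$
\mathbb E\operatorname{Var}(g\mid X)=\mathbb Eg^2-\mathbb E\big(\mathbb E[g\mid X]\big)^2\le w^TCw-\|Cw\|^2 .
$$
Since $s^2=\alpha\sigma^2$, inequality (3) becomes
$$
(Cw)_i^2\le\alpha\,w^TC(I-C)w .
$$
For $\eta>0$, choose $w=((1+\eta)I-C)^{-1}e_i$ and write $d=(Cw)_i\ge0$. The right side is at most $\alpha d$, so $d\le\alpha$. Summing over $i$ and letting $\eta\to0$ proves invertibility and the trace bound.

Write the eigenvalues of $C$ as $\lambda_j/(1+\lambda_j)$, so that $\sum_j\lambda_j\le p\alpha$. The function $\lambda^2/(1+\lambda)^2$ is at most $\lambda/4$. It is tangent to that line at $\lambda=1$ and is concave on $[1,\infty)$. Hence $\Psi$ is an increasing concave majorant of it, and Jensen's inequality gives the second bound. ∎

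**Remark 3.1.** The number $\lambda_j$ acts as the signal-to-noise ratio in one direction. Privacy limits the sum of these ratios. For inner products, the best use of the budget is a ratio of exactly one in as many directions as possible. DP-OPORP does this when $k=p\alpha$.

## 4 Exact Optimality Among Unbiased Schemes

Fix $R>0$ and set $\alpha=R^2/(p\sigma^2)$. In this section $X$ and $Y$ are independent with law $\mu_\alpha^{\otimes p}$. Thus $\mathbb E\|X\|^2=\mathbb E\|Y\|^2=R^2$.

### 4.1 With Public Randomness

**Theorem 4.1.** In each of the models Z, L and G, every unbiased scheme satisfies
$$
\mathbb E\big[\operatorname{Var}(\hat g\mid X,Y)\big]\ \ge\
\begin{cases}4\sigma^2R^2-R^4/p,&R^2\le p\sigma^2,\\[2pt] 2\sigma^2R^2+p\sigma^4,&R^2\ge p\sigma^2.\end{cases}
$$
In the first case, Algorithm 1 attains equality if $k=R^2/\sigma^2$ is an integer dividing $p$. In the second case, it attains equality with $k=p$.

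*Proof.* We may assume $\mathbb E\hat g^2<\infty$. Conditionally on $W$, let $z,C$ and $z',C'$ be the posterior means and covariances of the two sketches, as in Section 3.3. The two users are independent given $W$, so
$$
\mathbb E[\langle X,Y\rangle\mid W,M,M']=s^2\langle z,z'\rangle .
$$
By Proposition 3.3,
$$
\mathbb E[\langle z,z'\rangle^2\mid W]=\operatorname{tr}(CC')\le\|C\|_F\|C'\|_F\le p\,\Psi(\alpha).
$$
Unbiasedness and Cauchy–Schwarz now give
$$
ps^4=\mathbb E\langle X,Y\rangle^2=\mathbb E[\hat g\,\langle X,Y\rangle]=s^2\,\mathbb E[\hat g\,\langle z,z'\rangle]\le s^2\sqrt{\mathbb E\hat g^2\cdot p\,\Psi(\alpha)} .
$$
Therefore
$$
\mathbb E\operatorname{Var}(\hat g\mid X,Y)=\mathbb E\hat g^2-ps^4\ge ps^4\Big(\frac1{\Psi(\alpha)}-1\Big).
$$
Substituting $s^2=\alpha\sigma^2=R^2/p$ gives both lower bounds.

For equality, note that the last bracket in (1) equals $\sum_{i\ne j}(u_i^2v_j^2+u_iv_iu_jv_j)$. Its mean at $(X,Y)$ is $p(p-1)s^4$. Hence
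$$
\mathbb EV_k(X,Y)=2\sigma^2R^2+k\sigma^4+R^4\Big(\frac1k-\frac1p\Big).
$$
The stated choices of $k$ give the two bounds. ∎

**Corollary 4.2 (No uniform improvement).** Let $k$ divide $p$. Suppose that an unbiased scheme has variance at most $V_k(u,v)$ at every pair $(u,v)$. In model Z, its variance then equals $V_k(u,v)$ at every pair. In models L and G, it equals $V_k(u,v)$ at Lebesgue-almost every pair.

*Proof.* Apply Theorem 4.1 with $R^2=k\sigma^2$. The nonnegative difference between $V_k$ and the variance of the scheme has mean zero. The law $\mu_\alpha$ charges every grid point in model Z, and has a positive density in the other two models. ∎

### 4.2 Without Public Randomness

**Theorem 4.3.** In each model and for every $R>0$, an unbiased scheme with a constant seed satisfies
$$\mathbb E\big[\operatorname{Var}(\hat g\mid X,Y)\big]\ge2\sigma^2R^2+p\sigma^4 .$$
Adding independent copies of $N$ to the raw coordinates attains equality.

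*Proof.* Again assume $\mathbb E\hat g^2<\infty$. Unbiasedness gives $\mathbb E[\hat g\,XY^T]=s^4I$, and hence $\mathbb E[\hat g\,zz'^T]=s^2I$. In particular, $C$ and $C'$ are invertible.

Put $H=C^{-1}C'^{-1}$. Then
$$\mathbb E[\hat g\,z^THz']=s^2\operatorname{tr}H,\qquad \mathbb E(z^THz')^2=\operatorname{tr}H .$$
Cauchy–Schwarz gives $\mathbb E\hat g^2\ge s^4\operatorname{tr}H$.

Let $\Lambda=C(I-C)^{-1}$, and define $\Lambda'$ in the same way. By Proposition 3.3, both have trace at most $p\alpha$, and hence determinant at most $\alpha^p$. Applying the arithmetic–geometric mean inequality to eigenvalues,
$$
\operatorname{tr}H=p+\operatorname{tr}\Lambda^{-1}+\operatorname{tr}\Lambda'^{-1}+\operatorname{tr}(\Lambda^{-1}\Lambda'^{-1})\ge p(1+1/\alpha)^2 .
$$
Subtracting $ps^4$ from $s^4\operatorname{tr}H$ proves the bound. The equality case is the computation of $\mathbb EV_p$ above. ∎

**Comparison.** Li and Li (2023a, Section 3.6) compare the variances of raw-data noise and of DP-OPORP. By Theorems 4.1 and 4.3, each is optimal in its class. For $k=R^2/\sigma^2$ dividing $p$, their ratio on these data is therefore the exact value of public randomness for unbiased estimation.

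## 5 Minimax Optimality Among All Schemes

We now drop unbiasedness and consider worst-case mean squared error. Put $\kappa=R^2/\sigma^2$. Limits in Theorems 5.2 and 5.3 are taken as
$$\kappa\to\infty,\qquad p/\kappa\to\infty,$$
with $\epsilon$ fixed in model Z. By rescaling the data, we may keep the law of $N$ fixed.

### 5.1 Weakly Correlated Inputs

We use the following form of the van Trees inequality (Gill and Levit, 1995). Suppose an observation has a positive density that is a polynomial in a parameter $\xi\in[-\xi_0,\xi_0]$, with Fisher information at most $I_0$. Give $\xi$ the prior density $\xi_0^{-1}\cos^2(\pi\xi/2\xi_0)$. Then every estimator satisfies
$$
\mathbb E(\hat\xi-\xi)^2\ge\big(I_0+\pi^2/\xi_0^2\big)^{-1}. \tag{4}
$$

**Proposition 5.1.** Fix a model and $\theta\in(0,1)$. There is an $\alpha\in(0,1)$ with the following property. For all large $n$, there is a law of $(X,Y)$ with both marginals $\mu_\alpha^{\otimes n}$ such that:

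1. Every scheme on $\mathcal U^n$ has $\mathbb E(\hat g-\langle X,Y\rangle)^2\ge(4-\theta)\,\sigma^2\cdot n\alpha\sigma^2$.
2. We have $\mathbb E\langle X,Y\rangle^4=O(n^4)$. For each fixed $c>0$, with probability $1-O(n^{-4})$, both squared norms are within $cn$ of $n\alpha\sigma^2$, $|\langle X,Y\rangle|\le cn$, and all entries are at most $(\log n)^{3/2}$ in absolute value.

*Proof.* We construct a one-parameter family of input laws, bound the information that the sketches carry about the parameter, and apply (4).

**The inputs.** Fix $\alpha<1$ and a truncation level $A$, both to be chosen below. Put
$$\psi(x)=x\,\mathbb 1\{|x|\le A\}/s,\qquad \eta^2=\mathbb E\big(X_1/s-\psi(X_1)\big)^2 .$$
We have $\eta>0$, and $\eta\to0$ as $A\to\infty$. Let $\xi_0=n^{-1/4}$ and $\omega=\xi_0A^2/s^2=o(1)$.

Draw $\xi$ from the prior in (4). Given $\xi$, let the pairs $(X_i,Y_i)$ be independent, each with density $1+\xi\psi(x)\psi(y)$ relative to $\mu_\alpha\otimes\mu_\alpha$. Since $\psi$ is odd, the marginals are $\mu_\alpha$, and
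$$
\mathbb E_\xi\langle X,Y\rangle=ns^2(1-\eta^2)^2\xi,\qquad \operatorname{Var}_\xi\langle X,Y\rangle\le ns^4. \tag{5}
$$
All moments of a pair are bounded uniformly in $\xi$, and the mean in (5) is $o(n)$. Claim 2 follows from eighth-moment bounds for independent sums and from the exponential tails of $\mu_\alpha$.

**The information.** Write the density of a pair as
$$(1-\omega)+\big(\omega+\xi\psi(x)\psi(y)\big).$$
Both terms are nonnegative. We may therefore generate the data by first placing each index in a set $J$ independently with probability $\omega$. Pairs in $J$ have density $1+\xi\psi(x)\psi(y)/\omega$, and the other pairs have law $\mu_\alpha\otimes\mu_\alpha$.

Let $O=(W,M,M')$ be the observation. Its density relative to $\xi=0$ is a positive polynomial in $\xi$. Differentiating the product density one factor at a time shows that, for bounded $f$,
$$
\frac{d}{d\xi}\mathbb E_\xi f(O)=\mathbb E_\xi[f(O)\,T],\qquad T=\frac1{1-\omega}\sum_{i\notin J}\psi(X_i)\psi(Y_i).
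$$
So the score of $O$ is $\mathbb E_\xi[T\mid O]$.

Let $\mathcal G$ consist of $W$, $J$ and the pairs indexed by $J$. Given $\mathcal G$, the two sketches are private maps applied to independent vectors. Each vector has at most $n$ independent $\mu_\alpha$ coordinates.

Conditionally on $\mathcal G$, let $C_\psi$ be the covariance of the posterior mean of $(\psi(X_i))_{i\notin J}$ given $M$. Define $C'_\psi$ in the same way for the second user. By conditional Jensen,
$$
I(\xi)\le\mathbb E_\xi\big(\mathbb E_\xi[T\mid O,\mathcal G]\big)^2=(1-\omega)^{-2}\,\mathbb E_\xi\operatorname{tr}(C_\psi C'_\psi).
$$

The posterior mean of $(X_i/s-\psi(X_i))_{i\notin J}$ has covariance at most $\eta^2I$. With $C$ the untruncated covariance from Section 3.3, this gives
$$C_\psi\preceq(1+\eta)C+(1+1/\eta)\eta^2I .$$
Proposition 3.3 then yields $\|C_\psi\|_F\le(1+\eta)(\sqrt\alpha/2+\eta)\sqrt n$, and the same holds for $C'_\psi$. Hence
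$$
I(\xi)\le n\,(1-\omega)^{-2}(1+\eta)^2\big(\sqrt\alpha/2+\eta\big)^2 .
$$

**The error.** Apply (4) to $\hat\xi=\hat g/(ns^2(1-\eta^2)^2)$. The term $\pi^2/\xi_0^2$ is $o(n)$. By (5) and Minkowski's inequality,
$$
\sqrt{\mathbb E(\hat g-\langle X,Y\rangle)^2}\ \ge\ s^2\sqrt n\left[\frac{(1-\eta^2)^2}{(1+\eta)(\sqrt\alpha/2+\eta)}-1-o(1)\right].
$$
As $\eta\to0$, the bracket without its $o(1)$ term tends to $(2-\sqrt\alpha)/\sqrt\alpha$. Also, $s^4n/\alpha=\sigma^2\cdot n\alpha\sigma^2$. Choosing $\alpha$ small, and then $A$ large, proves Claim 1. ∎

### 5.2 Vectors of Bounded Norm

**Theorem 5.2.** Fix a model and $\gamma\in(0,1]$. Let $\mathcal R_\gamma$ be the minimax mean squared error, among all schemes, over pairs with $\|u\|,\|v\|\le R$ and $|\langle u,v\rangle|\le\gamma R^2$. Then
$$
4-o(1)\ \le\ \frac{\mathcal R_\gamma}{\sigma^2R^2}\ \le\ 2+2\sqrt{1+\gamma^2}+o(1).
$$
Algorithm 1 achieves the upper bound. The lower bound also holds for schemes defined only on vectors with entries at most $\sigma\log^2\kappa$ in absolute value.

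*Proof.* On these pairs, (1) is at most $2\sigma^2R^2+k\sigma^4+(1+\gamma^2)R^4/k$. Taking $k=\lceil\kappa\sqrt{1+\gamma^2}\rceil$ gives the upper bound.

For the lower bound, first extend a scheme defined on a box to all of $\mathcal U^p$. We do this by clipping each coordinate, at a grid point in model Z, which preserves privacy. Clip $\hat g$ to $[-R^2,R^2]$, which does not increase its error on the class.

Fix $\theta\in(0,1)$ and take $\alpha$ from Proposition 5.1. Set $n=\lfloor(1-\theta)\kappa/\alpha\rfloor$, which is eventually at most $p$. Pad $X$ and $Y$ with zeros. By Claim 2, the pair belongs to the class, and to the box, outside an event of probability $O(n^{-4})$. That event contributes at most
$$
\big(\mathbb E(R^2+|\langle X,Y\rangle|)^4\big)^{1/2}\cdot O(n^{-2})=O(1) \tag{6}
$$
to the mean squared error. Claim 1 now bounds the worst-case error below by $(4-\theta)(1-\theta)\sigma^2R^2-O(1)$. Letting $\theta\to0$ completes the proof. ∎

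### 5.3 Normalized Data and DP-OPORP-CV

When the data are normalized, the known norm provides a control variate (CV). Using norms to reduce variance follows Li and Li (2023b). We choose the coefficient from a small independent sketch, so that the estimator stays unbiased on the sphere.

> **Algorithm 2: DP-OPORP-CV** (models L and G)
>
> **Input:** $u\in\mathbb R^p$ and a public norm $R$. Set $\zeta=\kappa^{-1/4}$ and $\sigma_1=\sigma/(1-\zeta)$.
>
> 1. Release $\tilde x_0$ by Algorithm 1, with $\lceil\zeta^2\kappa\rceil$ bins and noise $N/\zeta$.
> 2. Using an independent seed, release $\tilde x$ by Algorithm 1, with $k=\lceil R^2/\sigma_1^2\rceil$ bins and noise $N/(1-\zeta)$.
>
> **Estimator:** Let $\hat\rho$ be $\langle\tilde x_0,\tilde y_0\rangle/R^2$ clipped to $[-1,1]$, and let $\tau=\hat\rho/2$. Return
> $$\hat g=\langle\tilde x,\tilde y\rangle-\frac\tau2\big(\|\tilde x\|^2+\|\tilde y\|^2-2R^2-2k\sigma_1^2\big).$$

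**Theorem 5.3.** In models L and G, consider schemes that are private on $\mathbb R^p$. Their minimax mean squared error over all pairs with $\|u\|=\|v\|=R$ is
$$(4+o(1))\,\sigma^2R^2 ,$$
and Algorithm 2 attains it. In model L, the minimax mean squared error of the cosine is therefore $(8+o(1))\,\beta^2/(\epsilon R)^2$.

*Proof.* **Upper bound.** In model L, the two releases use fractions $\zeta$ and $1-\zeta$ of the budget. In model G, the squared privacy parameters add, and $\zeta^2+(1-\zeta)^2\le1$. So Algorithm 2 is private.

Let $\rho=\langle u,v\rangle/R^2$. Appendix A.2 shows that, given $\tau$, the estimator is unbiased, with variance at most
$$
(1+o(1))\,\sigma^2R^2\Big[4+\rho^2-8\tau\rho+\tau^2\big(\tfrac{11}2+\rho^2\big)\Big]. \tag{7}
$$
At $\tau=\rho/2$, the bracket is at most $4-\frac{11}8\rho^2\le4$. The bracket is Lipschitz in $\tau\in[-\frac12,\frac12]$, uniformly in $\rho$. By (1), $\mathbb E(\hat\rho-\rho)^2=O(1/(\zeta^2\kappa))=o(1)$, uniformly over the pairs. Averaging (7) over $\tau$ gives the upper bound.

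**Lower bound.** We pad the hard inputs so that their norms are exactly $R$, at a negligible cost in privacy. Fix $\theta\in(0,1)$. Apply Proposition 5.1 to the noise $N/(1+\theta)$, whose standard deviation is $\sigma'=\sigma/(1+\theta)$. Take $n=\lfloor(1-\theta)R^2/(\alpha\sigma'^2)\rfloor$, so that $n+2\le p$ eventually.

With $D=(\log n)^{3/2}$, define for $x\in\mathbb R^n$
$$
P(x)=\sqrt{\max\Big\{R^2-\sum_i\min(x_i^2,D^2),\ \theta R^2/2\Big\}} .
$$
Changing one coordinate by $t$ changes $P$ by at most $\sqrt{2/\theta}\,D|t|/R$. This is at most $\theta|t|$ for large $\kappa$.

Give the first user the input $(x,P(x),0,0,\dots)$ and the second user $(y,0,P(y),0,\dots)$. The inner product is still $\langle x,y\rangle$. Applying (2) to the two coordinates that move shows that the resulting maps of $x$ and $y$ satisfy (2) for the noise $N/(1+\theta)$.

By Claim 2, both padded vectors have norm exactly $R$, outside an event of probability $O(n^{-4})$. After clipping $\hat g$, that event contributes $O(1)$, as in (6). Claim 1 bounds the worst-case error below by
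$$(4-\theta)(1-\theta)(1+\theta)^{-2}\sigma^2R^2-O(1).$$
Letting $\theta\to0$ completes the proof. ∎

### 5.4 Comparison: Sign Sketches and the Choice of Noise

Consider any scheme on real data that is $\epsilon$-DP under $\beta$-adjacency. This includes DP-SignOPORP of Li and Li (2023a), with any decoder. Its restriction to the grid is a scheme in model Z, so the lower bound of Theorem 5.2 applies.

Conversely, Algorithm 1 with Laplace noise is $\epsilon$-DP under $\beta$-adjacency. For nearly orthogonal pairs ($\gamma\to0$), its asymptotic worst-case error exceeds that lower bound by a factor of at most
$$\Big(\frac{\sinh(\epsilon/2)}{\epsilon/2}\Big)^2 .$$
This factor is below $1.09$ for $\epsilon\le1$. On grid data, geometric noise removes it for every $\epsilon$.

The choice of noise matters much more. At $\beta=1$, $\epsilon=5$ and $\delta=10^{-6}$, the Gaussian calibration used by Li and Li has $\sigma^2\approx0.96$. Laplace noise has $\sigma^2=0.08$ and needs no $\delta$. In the regime of Theorem 5.2, switching to it reduces the leading error term about twelvefold. For nearly orthogonal pairs in that regime, sign sketches cannot improve on the geometric version.

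## 6 Conclusion

For unbiased estimation of inner products, the variance formula of DP-OPORP is an exact limit in three privacy models, down to the factor $(p-k)/(p-1)$. Its leading constant remains asymptotically optimal for biased schemes, on nearly orthogonal pairs and, in the real-valued models, on normalized data.

Three cases remain open.

- The hard inputs have coordinates that may exceed the noise level. Data in a box smaller than that level may allow a better constant.
- For real data protected at the single step size $\beta$, our upper and lower bounds separate as $\epsilon$ grows.
- With unknown norms and unrestricted angles, Theorem 5.2 only places the constant between $4$ and $2+2\sqrt2$.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 2.1

If $q$ takes the value $0$ or $1$, then privacy makes it constant. Otherwise, (2) says that $F^{-1}\circ q$ is $1$-Lipschitz. In model G this is the definition of privacy.

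In model L, both $\log q$ and $\log(1-q)$ are $(1/b)$-Lipschitz. Moreover,
$$F^{-1}(q)=b\log(2q)\quad(q\le\tfrac12),\qquad F^{-1}(q)=-b\log(2(1-q))\quad(q\ge\tfrac12).$$
This proves the claim for two points on the same side of $\frac12$. For two points on opposite sides, split the interval at a point where $q=\frac12$.

In model Z, the density $f$ of $\tilde N$ satisfies $f(y+\beta)=e^\epsilon f(y)$ for almost every $y<-\beta/2$. It satisfies $f(y+\beta)=e^{-\epsilon}f(y)$ for almost every $y>-\beta/2$. Therefore $F(y+\beta)$ always equals one of
$$e^\epsilon F(y)\qquad\text{and}\qquad 1-e^{-\epsilon}(1-F(y)).$$
If $q(t)=F(y)$, then $\epsilon$-DP bounds $q(t\pm\beta)$ by both quantities. Thus a step of size $\beta$ in either direction increases $F^{-1}\circ q$ by at most $\beta$. Iterating proves the claim. ∎

### A.2 Variance Calculations

Two distinct coordinates share a bin with probability $\frac{p-k}{k(p-1)}\le\frac1k$. For a symmetric matrix $B$,
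$$
\operatorname{tr}(SBS^T)=\operatorname{tr}B+\sum_{i\ne j}B_{ij}w_iw_j\,\mathbb 1\{i,j\text{ share a bin}\}.
$$
Terms from distinct unordered pairs are uncorrelated. Hence the mean is $\operatorname{tr}B$, and
$$
\operatorname{Var}\big(\operatorname{tr}(SBS^T)\big)=\frac{2(p-k)}{k(p-1)}\sum_{i\ne j}B_{ij}^2\le\frac2k\|B\|_F^2. \tag{8}
$$

**Formula (1).** Take $B=(uv^T+vu^T)/2$ in (8) to obtain the last term of (1). Given $S$, the noise adds variance $\sigma^2(\|Su\|^2+\|Sv\|^2)+k\sigma^4$. Averaging over $S$ gives the first two terms.

**Formula (7).** Fix $\tau$. Write $\tilde x=Su+a$ and $\tilde y=Sv+a'$, and put $u_\pm=(u\pm v)/\sqrt2$. These two vectors are orthogonal, with squared norms $R^2(1\pm\rho)$. Let
$$B=\tfrac{1-\tau}2\,u_+u_+^T-\tfrac{1+\tau}2\,u_-u_-^T .$$
Then $\hat g$ is the sum of the following three terms, which are uncorrelated because the noise is symmetric.

1. The term $\operatorname{tr}(SBS^T)+\tau R^2$ has mean $\langle u,v\rangle$. By (8), its variance is at most $\frac{R^4}k\big[(1+\tau^2)(1+\rho^2)-4\tau\rho\big]$.
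2. The term $\langle a,S(v-\tau u)\rangle+\langle a',S(u-\tau v)\rangle$ has mean zero and variance $2\sigma_1^2R^2(1-2\tau\rho+\tau^2)$.
3. The term $\langle a,a'\rangle-\frac\tau2(\|a\|^2+\|a'\|^2-2k\sigma_1^2)$ has mean zero and variance at most $k\sigma_1^4(1+\frac52\tau^2)$. Here we use that Laplace and Gaussian noise have kurtosis at most $6$.

Each of $R^4/k$, $\sigma_1^2R^2$ and $k\sigma_1^4$ equals $(1+o(1))\sigma^2R^2$. Adding the three variances gives (7). ∎
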